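# PRIM-arily optimal: patient peeling of log-concave distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Patient Rule Induction Method (PRIM) hunts modes by greedily peeling a box, yet little is known about how that box compares with the best one. For every log-concave distribution, however skewed, and in every dimension, we prove that sufficiently patient peeling is nearly optimal. Specifically, if the best box of a given volume has probability $\beta$, the peeled box of the same volume has probability at least $1+\log\beta-\varepsilon$. It is within $\varepsilon$ of optimal whenever the current peel is the most expensive so far. Some restriction on $\beta$ is unavoidable: below $1/8$, peeling can lose almost all the probability, whereas peeling combined with pasting stays optimal. Finally, we show that principal components can be a poor choice of axes, and that the worst-case loss per side of their bounding boxes has exact order $d/\sqrt{\log d}$.

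## I. Introduction

Greedy algorithms commit to early decisions that they may later regret. Friedman and Fisher designed PRIM around the idea that patience limits this regret: the algorithm shrinks a box by removing one thin slab at a time, so that no single decision matters much [1]. Still, a slab that has been peeled is gone, and many small mistakes might add up to a large one, especially in high dimension.

Optimality results in this area have relied on symmetry. They concern fastPRIM, which rotates the data to its principal components and peels all tails at once, under normal, Laplace, or elliptical models [2]–[4]. Liu, Díaz-Pachón, and Rao [4] leave skewed data open. Without symmetry, neither the center nor the proportions of the best box can be read from the covariance matrix, so a search such as PRIM is needed. We know of no earlier guarantee for the outcome of that search over a comparable class of distributions.

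We prove such a guarantee for all log-concave distributions. Theorem 1 shows that if some box has probability $\beta$, then patient peeling reaches the volume of that box while preserving probability at least
$$1+\log\beta,$$
up to an error that vanishes with the size of the peels. Thus, where the best box holds $95\%$, $90\%$, or $80\%$ of the probability, PRIM holds at least $94.8\%$, $89.4\%$, or $77.6\%$. No extra volume is allowed, and the bound depends on neither the dimension nor the distribution. The theorem also gives a certificate of optimality that can be read from the peeling trajectory. Both statements apply to Algorithm 1, which is ordinary peeling. Algorithm 2 also pastes, and Proposition 3 shows that it has no spurious stopping points.

Two No Free Lunch results mark the limits of this guarantee. The bound is empty for $\beta\le1/e$, and Theorem 5 shows that no positive bound exists for $\beta<1/8$. We illustrate this with a distribution on a cone whose mode PRIM peels away. Theorem 6 measures how much volume can be lost by choosing the principal components as axes outside the elliptical family.

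## II. Theoretical justification

Let $\mathbf X\in\mathbb R^d$, $d\ge2$, have law $\mu$ and a log-concave density $f$. Examples include normal and skew-normal vectors, and uniform distributions on convex bodies. We will use Prékopa's theorem that marginals of log-concave functions are log-concave [5].

A *box* is a set $B=\prod_i[a_i,b_i]$ with sides $w_i=b_i-a_i>0$. PRIM starts from a box $B_0$ of probability one. If the support is unbounded, we first condition on a large box, which preserves log-concavity. After rescaling the axes, $B_0=[0,1]^d$. We only consider boxes inside $B_0$, since intersecting with $B_0$ loses no probability. Define
$$Q(v):=\sup\{\mu(B):\mathrm{Vol}(B)\le v\},\qquad M:=\max_{i\ne j}\|f_{ij}\|_\infty, \tag{1}$$
where $f_{ij}$ is the density of $(X_i,X_j)$. Then $M\ge1$, and $M$ also bounds the density of each $X_i$. Up to an absolute constant, $\|f_{ij}\|_\infty$ equals $(\det\mathrm{Cov}(X_i,X_j))^{-1/2}$. So $M$ is large only if two variables are nearly collinear or $B_0$ is very loose.

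An *end slab* of $B$ with *thickness* $y\in(0,1]$ is a set of the form
$$B\cap\{x_i\le a_i+yw_i\}\quad\text{or}\quad B\cap\{x_i\ge b_i-yw_i\}.$$
A *peeling* is a sequence $B_0\supset B_1\supset\cdots$ in which $B_{n+1}$ is obtained from $B_n$ by removing an end slab $S_n$ of thickness $y_n<1$. The *rate* of step $n$ is $\lambda_n:=\mu(S_n)/y_n$, the probability paid per unit of relative volume. We call the peeling *$\alpha$-patient* if, for every $n$ and every end slab $S$ of $B_n$ with any thickness $y$,
$$\mu(S_n)\le\alpha\qquad\text{and}\qquad\mu(S)\ge\lambda_ny-\alpha. \tag{2}$$
In words, each peel is small and no slab is noticeably cheaper. Proposition 4 shows that PRIM satisfies (2).

### A. Optimizing the preserved probability

In the next three results, $\varepsilon\in(0,1)$ and
$$0<\alpha\le\left(\frac{\varepsilon}{40\,Md^2\log^2(4M/\varepsilon)}\right)^2. \tag{3}$$

**Theorem 1.** *Let $\mu$ be log-concave. Every $\alpha$-patient peeling has the following properties.*

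1. *For every $n$,*
$$\mu(B_n)\ge1+\log Q(\mathrm{Vol}(B_n))-\varepsilon.$$
2. *If $\lambda_n\ge\lambda_k$ for all $k<n$, and $\mu(B_n)\ge\varepsilon$, then*
$$\mu(B_n)\ge Q(\mathrm{Vol}(B_n))-\varepsilon.$$

As $\beta\to1$, the loss $\beta-(1+\log\beta)$ is about $(1-\beta)^2/2$. By part 2, there is no loss in the patient limit for as long as the rates keep increasing. For small $\beta$, there is still a dimension-free bound on the geometric mean of the sides.

**Corollary 2.** *Under the conditions of Theorem 1, let $B$ be any box of probability $\beta>0$. If $\mathrm{Vol}(B_n)^{1/d}\ge\mathrm{Vol}(B)^{1/d}/\beta$, then $\mu(B_n)\ge\beta-\varepsilon$.*

To allow pasting, define $J_\theta(B):=\mu(B)/\mathrm{Vol}(B)^\theta$ for $\theta\in[0,1]$. Then $\log J_1$ is the active information used in [3], and smaller values of $\theta$ favor larger boxes. A *move* displaces a single face of $B$, inward or outward.

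**Proposition 3.** *Let $\mu$ be log-concave. If $\mu(B)\ge\varepsilon$ and no move multiplies $J_\theta(B)$ by more than $1+\alpha$, then $\mu(B)\ge Q(\mathrm{Vol}(B))-\varepsilon$. If $\mu(B)>0$ and no move increases $J_\theta(B)$, then $B$ maximizes $J_\theta$ over all boxes. Conversely, every box with $\mu(B)=Q(\mathrm{Vol}(B))$ maximizes $J_\theta$ for some $\theta\in[0,1]$.*

These results are proven in Appendix A. The main idea behind Theorem 1 is to look at the most expensive peel so far. At that moment, moving any face inward costs at least the current rate, by greediness. Moving any face outward recovers at most that rate, because everything outside was removed more cheaply. Hence the box is stationary with respect to pasting, although nothing was ever pasted. Until the next record, probability is lost at most linearly in the log-volume, and this produces the tangent line $1+\log\beta$.

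To pass from stationary to globally optimal we use one deep result. The logarithmic Brunn–Minkowski inequality was conjectured in [6]. Recent preprints prove it for symmetric convex bodies [7] and for centered ones [8], and we need the latter. Its connection with boxes under symmetric measures is due to Saroglou [9], and Lemma 8 below adapts that connection to skewed measures. Ammari [10] showed, for the Gaussian measure, that optimizing over translations can replace symmetry in such concavity statements. Proposition 3 follows quickly from these ideas. Theorem 1 needs more, since peeling never moves a face outward and optimal boxes need not be nested.

## III. Algorithms

Each peeling step of PRIM considers one candidate slab at each of the $2d$ faces and removes the one that leaves the best box [1]. For mode-hunting, the candidates can be defined in two ways.

> **Algorithm 1: PRIM by peeling**
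>
> **Input:** $\mu$, $B_0$, and $\alpha\in(0,1/2)$. **Output:** the boxes $B_1,B_2,\dots$
>
> 1. At each face of $B_n$, form the end slab of thickness $\alpha$ (*volume rule*) or of probability $\alpha\mu(B_n)$ (*quantile rule*).
> 2. Remove a candidate with the smallest ratio of probability to thickness, and call the remaining box $B_{n+1}$.
> 3. Repeat until the desired volume or probability is reached.

Both rules maximize the active information of the next box. The quantile rule is the natural one for unsupervised data. The volume rule is also the supervised peeling of [1] when the inputs are uniform on $B_0$ and the mean response is proportional to $f$. Thus Theorem 1 covers every log-concave response under a uniform design, including the indicator of a convex region.

**Proposition 4.** *For log-concave $\mu$, Algorithm 1 is $\alpha$-patient under either rule. Under the volume rule, it is $2\alpha$-patient if the probabilities of the candidates are replaced by estimates with error at most $\alpha^2/2$.*

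Boxes have VC dimension $2d$. Hence a sample of size $C\alpha^{-4}(d+\log(1/\delta))$ gives the required accuracy for all boxes at once, with probability at least $1-\delta$ [11]. A box of probability $\varepsilon$ has volume at least $(\varepsilon/M)^d$, so the volume rule takes $O(\alpha^{-1}d\log(2M/\varepsilon))$ steps to go below that probability. The guarantee therefore holds with sample size and running time polynomial in $d$, $M$, and $1/\varepsilon$.

> **Algorithm 2: PRIM by peeling and pasting**
>
> **Input:** $\mu$, $\theta\in[0,1]$, $\alpha>0$, and a box $B$ with $\mu(B)>0$. **Output:** the final box.
>
> 1. If some move multiplies $J_\theta(B)$ by more than $1+\alpha$, make it.
> 2. Repeat until no such move exists.

Algorithm 2 terminates because $J_\theta\le\|f\|_\infty^\theta$, and Proposition 3 applies to its output. It differs from [1], where pasting comes only after all peeling and must raise the mean response.

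Polonik and Wang [12] gave a theoretical analysis of PRIM, relating its sample and population versions, and showed that it can fail to separate two modes. Later, fastPRIM avoided the search by cutting the same tail probability $\gamma$ from each selected principal component [2]–[4]. That shortcut has no guarantee like Theorem 1. Take independent coordinates, the first with density $e^{-|x|}/2$ and the others uniform on $[0,1]$. Some box of probability $1-\varepsilon$ has volume $2\log(1/\varepsilon)$. However, fastPRIM on all $d$ coordinates preserves probability $\varepsilon$ only if $\gamma\le d^{-1}\log(1/\varepsilon)$. Its volume is then at least $2\varepsilon\log(1/\gamma)$, which diverges with $d$.

## IV. No Free Lunch

Theorem 1 leaves two questions: whether peeling preserves some probability at every level $\beta$, and whether principal components supply good axes. Both answers are negative.

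**Theorem 5** (No free lunch for peeling). *Fix $\beta<1/8$ and $\varepsilon\in(0,1)$. For all large $d$, there are a log-concave $\mu$ on $\mathbb R^d$ and a volume $v$ with $Q(v)\ge\beta$ such that every $\alpha$-patient peeling with $\alpha\le d^{-3}$ satisfies*
$$\mathrm{Vol}(B_n)\le v\quad\Longrightarrow\quad\mu(B_n)<\varepsilon.$$

Hence there is a critical level between $1/8$ and $1/e$. Above it, patient peeling always preserves a definite amount of probability. Below it, no amount of patience ensures this.

For the second question, suppose the covariance matrix of $\mu$ has distinct eigenvalues. Let $V_\beta$ be the least volume of a box of any orientation with probability at least $\beta$. Let $V_\beta^{\rm PCA}$ be the least volume when the box is aligned with the principal components, and set $\rho_\beta(\mu):=(V_\beta^{\rm PCA}/V_\beta)^{1/d}$.

**Theorem 6** (No free lunch for principal components). *There are absolute constants $c,C>0$ such that:*

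1. *Over uniform distributions on convex bodies in $\mathbb R^d$,*
$$\frac{cd}{\sqrt{\log d}}\le\sup_\mu\rho_1(\mu)\le\frac{Cd}{\sqrt{\log d}}.$$
2. *Over log-concave distributions, for fixed $\beta\in(0,1)$ and all large $d$,*
$$\frac{c\log d}{\sqrt{\log\log d}}\le\sup_\mu\rho_\beta(\mu)\le C\log d.$$

Part 1 concerns the PCA bounding boxes of computational geometry. Dimitrov, Knauer, Kriegel, and Rote [13] proved upper bounds in dimensions 2 and 3, and the lower bound $\sqrt d$ per side when $d$ is a power of two. Like theirs, our lower bounds perturb an isotropic distribution in order to choose its principal components. The proof is in Appendix C.

## V. Cone example

We now describe the distribution behind Theorem 5. Put $\kappa=d^{1/3}$. Let $\mathbf U$ be uniform on $[1,2]^d$, and let $R$ be independent of $\mathbf U$, with density
$$h(r)\propto r^de^{-(d-d/\kappa)r},\qquad0<r\le1.$$
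Set $\mathbf X=R\mathbf U$. For convenience, we keep $B_0=[0,2]^d$ without rescaling. The pair $(R,\mathbf X)$ has a log-linear density on the convex set $\{r\le x_i\le2r\text{ for all }i,\ r\le1\}$, so $\mathbf X$ is log-concave.

Write $r(z)=1+\kappa z/d$, and define $Z\le0$ by $R=r(Z)$. Its density is proportional to $r(z)^de^{-\kappa z}e^z\le e^z$. Since $\kappa^2/d\to0$, dominated convergence gives
$$r(z)^d=e^{\kappa z+o(1)},\qquad\frac\kappa d\,h(r(z))\to e^z, \tag{4}$$
locally uniformly in $z\le0$.

Choose $t<-\log2$ with $e^t/4>\beta$, and put $v=e^{\kappa t}$. The cube
$$[\,r(t-2\log2),\ 2r(t-\log2)\,]^d$$
has volume $r(t)^d\le v$. It contains $\mathbf X$ whenever $t-2\log2\le Z\le t-\log2$, an event whose probability tends to $e^t/4$. Hence $Q(v)\ge\beta$ for large $d$.

The example can be read as follows. The density is highest toward the apex of the cone, but little probability lies there, so the lower faces are cheap to peel. By the time the upper faces become competitive, the region $Z<-\log2$ has been discarded. That is the only region where a box of volume $v$ can hold appreciable probability. Appendix B makes this precise.

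## VI. Conclusion

For log-concave data, patience has a quantitative justification. Peeling alone is optimal at each record rate and preserves at least $1+\log\beta$ throughout, with no symmetry assumption. Pasting is thus nearly superfluous for large boxes, but it can be essential for small ones.

Several limitations remain. We have not determined the exact worst-case curve, or the critical level within $[1/8,1/e]$. Condition (3) is polynomial but far smaller than the peeling fractions used in practice. The bounds in part 2 of Theorem 6 differ by a factor $\sqrt{\log\log d}$. Finally, log-concavity excludes heavy tails and multiple modes.

## Appendix A. Auxiliary results for the principal theorems

We first join any two boxes by a path along which the probability is controlled (Lemma 8). This turns a local inequality into a global one (Lemma 9). We then show that the local inequality holds at each record rate (Lemmas 10 and 11), and prove the results of Sections II and III.

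**Theorem 7** (Liu, Sun, and Xiong [8]). *Let $K,L\subset\mathbb R^D$ be convex bodies with centroids at the origin and support functions $h_K,h_L$. For $s\in[0,1]$, the set*
$$W=\{x:\ x\cdot u\le h_K(u)^{1-s}h_L(u)^s\text{ for all unit vectors }u\}$$
*satisfies $\mathrm{Vol}(W)\ge\mathrm{Vol}(K)^{1-s}\mathrm{Vol}(L)^s$.*

**Lemma 8.** *Let $B=\prod_i[a_i,b_i]$ and $B^*=\prod_i[a_i^*,b_i^*]$ have positive probability, and let $c,c^*$ be the conditional means of $\mathbf X$ in them. For $s\in[0,1]$, put $c^s=(1-s)c+sc^*$, and let $B^s$ be the box with endpoints*
$$a_i^s=c_i^s-(c_i-a_i)^{1-s}(c_i^*-a_i^*)^s,\qquad b_i^s=c_i^s+(b_i-c_i)^{1-s}(b_i^*-c_i^*)^s.$$
*Then $B^s\subset B_0$, its $i$th side is at most $w_i^{1-s}(w_i^*)^s$, and*
$$\mu(B^s)\ge\mu(B)^{1-s}\mu(B^*)^s.$$

*Proof.* The arithmetic–geometric mean inequality gives $B^s\subset(1-s)B+sB^*\subset B_0$. The bound on the sides is Hölder's inequality.

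Suppose first that $\mu$ is the marginal on $\mathbb R^d$ of the uniform law on a convex body $G\subset\mathbb R^{d+k}$. Let $g,g^*$ be the centroids of $G\cap(B\times\mathbb R^k)$ and $G\cap(B^*\times\mathbb R^k)$. Their first $d$ coordinates are $c$ and $c^*$. Translate these two bodies by $-g$ and $-g^*$ to obtain $K$ and $L$, and let $W$ be as in Theorem 7.

Since $W\subset(1-s)K+sL$, the translate $W+(1-s)g+sg^*$ lies in $G$. Taking $u=\pm e_i$ shows that it also lies in $B^s\times\mathbb R^k$. Theorem 7 now gives the claim.

In general, $f_k=(1+k^{-1}\log f)_+^k$ is the marginal of Lebesgue measure on the bounded convex set
$$\{(x,z)\in\mathbb R^{d+k}:\ 2\|z\|_\infty\le1+k^{-1}\log f(x)\}.$$
Moreover, $f_k\le f$ and $f_k\to f$ pointwise. By dominated convergence, the conditional means, the endpoints of $B^s$, and the three probabilities all converge. ∎

For boxes $B$ and $B'$, write $D_i=|a_i'-a_i|+|b_i'-b_i|$. We call $B$ *stable at rate $\lambda$* if every box $B'$ with $D_i<w_i$ for all $i$ satisfies
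$$\mu(B')-\mu(B)\le\lambda\sum_i\Big(\frac{w_i'}{w_i}-1\Big)+4d\alpha+\frac M2\Big(\sum_iD_i\Big)^2. \tag{5}$$

**Lemma 9.** *Assume (3), and let $B$ be stable at rate $\lambda\in[0,2]$. If $p=\mu(B)$ and $\beta=\mu(B^*)$ are both at least $\varepsilon/2$, then*
$$p\log\frac\beta p\le\lambda\log\frac{\mathrm{Vol}(B^*)}{\mathrm{Vol}(B)}+\frac\varepsilon3. \tag{6}$$

*Proof.* Put $\Lambda=\log(4M/\varepsilon)>1$ and $s=\sqrt\alpha$. Conditionally on either box, $X_i$ has density at most $2M/\varepsilon$. Therefore the distances from $c_i$ to $a_i,b_i$, and from $c_i^*$ to $a_i^*,b_i^*$, lie in $[e^{-\Lambda},1]$.

If $x,x^*\in[e^{-\Lambda},1]$, then $x-s\Lambda\le x^{1-s}(x^*)^s\le x+s$. Also $|c_i^s-c_i|\le s$. Hence, for $B'=B^s$,
$$D_i\le4\Lambda s<\frac\varepsilon{2M}\le w_i,$$
so (5) applies.

Let $t_i=\log(w_i^*/w_i)$. Since $|t_i|\le\Lambda$ and $s\Lambda\le1$, Lemma 8 gives
$$\frac{w_i'}{w_i}-1\le e^{st_i}-1\le st_i+s^2\Lambda^2,\qquad\mu(B')-p\ge p\big((\beta/p)^s-1\big)\ge sp\log\frac\beta p.$$
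Inserting these bounds into (5) and dividing by $s$,
$$p\log\frac\beta p\le\lambda\sum_it_i+(2d\Lambda^2+4d+8Md^2\Lambda^2)s.$$
The last term is at most $11Md^2\Lambda^2s$, which is less than $\varepsilon/3$ by (3). ∎

**Lemma 10.** *In an $\alpha$-patient peeling, suppose $\lambda\ge0$ and $\lambda_k\le\lambda$ for all $k<n$. Write $B_n=\prod_i[a_i,b_i]$. Then every box $B'$ satisfies*
$$\mu(B'\setminus B_n)\le\lambda\sum_i\frac{(a_i-a_i')_++(b_i'-b_i)_+}{w_i}+2d\alpha.$$

*Proof.* Up to a null set, $B'\setminus B_n$ is covered by those slabs $S_k$, $k<n$, whose interiors meet $B'$. Consider the ones removed at the lower face of coordinate $i$. Their $i$th sides are non-overlapping intervals to the left of $a_i$, and all but at most one are contained in $[a_i',a_i]$.

Sides only shrink during a peeling. So a slab whose $i$th side has length $\ell$ had thickness at most $\ell/w_i$, and its probability is at most $\lambda\ell/w_i$. The one exceptional slab has probability at most $\alpha$. This face therefore contributes at most $\lambda(a_i-a_i')_+/w_i+\alpha$. Summing over the $2d$ faces proves the lemma. ∎

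**Lemma 11.** *In an $\alpha$-patient peeling with $\alpha\le1$, suppose $\lambda_n\ge\lambda_k$ for all $k<n$. Then $B_n$ is stable at rate $\lambda_n$, and $\lambda_n\le2$.*

*Proof.* Taking $S=B_n$ in (2) gives $\lambda_n\le1+\alpha$. Let $B'$ satisfy $D_i<w_i$ for all $i$, and put $A_i=B_n\cap\{x_i\notin[a_i',b_i']\}$. Up to a null set, $A_i$ consists of at most two disjoint end slabs. By (2),
$$\mu(A_i)\ge\lambda_n\frac{(a_i'-a_i)_++(b_i-b_i')_+}{w_i}-2\alpha.$$
For $i\ne j$, (1) gives $\mu(A_i\cap A_j)\le MD_iD_j$. By Bonferroni's inequality,
$$\mu(B_n\setminus B')\ge\lambda_n\sum_i\frac{(a_i'-a_i)_++(b_i-b_i')_+}{w_i}-2d\alpha-\frac M2\Big(\sum_iD_i\Big)^2.$$
Subtract this from the bound of Lemma 10 with $\lambda=\lambda_n$. In each coordinate, the outward displacements minus the inward ones equal $w_i'-w_i$. This yields (5). ∎

*Proof of Theorem 1.* Write $p_n=\mu(B_n)$.

**Record rates.** Under the hypotheses of part 2, let $B^*$ have volume at most $\mathrm{Vol}(B_n)$ and probability $\beta\ge p_n$. Lemmas 9 and 11 give $p_n\log(\beta/p_n)\le\varepsilon/3$. Since $p_n\ge\varepsilon$,
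$$\beta\le p_ne^{\varepsilon/(3p_n)}\le p_n+\varepsilon.$$

**All steps.** Fix an index $n_0$ and a box $B^*$ of probability $\beta$ with $\mathrm{Vol}(B^*)\le\mathrm{Vol}(B_{n_0})$. We may assume $1+\log\beta>\varepsilon$, since otherwise there is nothing to prove. Put
$$q=1+\log\beta-\varepsilon/2,$$
so that $q>\varepsilon/2$ and $\beta\ge q+\varepsilon/2$. We show that $p_{n_0}\ge q$.

Suppose not, and let $N\le n_0$ be the first index with $p_N<q$. Choose $n<N$ with the largest rate among $\lambda_0,\dots,\lambda_{N-1}$. Then $p_n\in[q,1]$, and Lemmas 9 and 11 apply to $B_n$. Using $y_k\le-\log(1-y_k)$, then $\mathrm{Vol}(B_N)\ge\mathrm{Vol}(B^*)$, and then (6),
$$
\begin{aligned}
p_N=p_n-\sum_{k=n}^{N-1}\lambda_ky_k
&\ge p_n+\lambda_n\log\frac{\mathrm{Vol}(B_N)}{\mathrm{Vol}(B_n)}\\
&\ge p_n+p_n\log\frac\beta{p_n}-\frac\varepsilon3 .
\end{aligned} \tag{7}
$$

The function $\phi(p)=p+p\log(\beta/p)$ is concave, so its minimum on $[q,1]$ is at an endpoint. We have $\phi(1)=q+\varepsilon/2$. Since $x\mapsto x\log(1+\varepsilon/(2x))$ is increasing,
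$$\phi(q)\ge q+q\log\Big(1+\frac\varepsilon{2q}\Big)\ge q+\frac\varepsilon2\log2>q+\frac\varepsilon3.$$
Thus (7) gives $p_N>q$, a contradiction. Taking the supremum over $B^*$ proves part 1. ∎

*Proof of Corollary 2.* Let $\mu$ be log-concave, let $A$ be a centrally symmetric convex set, and let $u\ge1$. The complement of the dilate of $A$ by $u$ about its center has probability at most $(1-\mu(A))^{(u+1)/2}$ [14], [15]. Take $A=B$, $u=1/\beta$, and $x=1-\beta$. Then
$$x^{(u+1)/2}=x\,(1-\beta)^{x/(2\beta)}\le xe^{-x/2}\le1-e^{-x}.$$
Hence $Q(\beta^{-d}\mathrm{Vol}(B))\ge e^{\beta-1}$, and Theorem 1 gives the result. ∎

*Proof of Proposition 3.* Let $p=\mu(B)$, and suppose no move multiplies $J_\theta$ by more than $1+\alpha$. We show that $B$ is stable at rate $\theta p$. A move that multiplies one side by $1+y$, with $|y|<1$, increases the probability by at most
$$p\big((1+\alpha)(1+y)^\theta-1\big)\le\theta py+2\alpha.$$

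Given $B'$ with $D_i<w_i$ for all $i$, let $B^{(1)},\dots,B^{(2d)}$ be obtained from $B$ by moving one face to its position in $B'$. At a point $x$, let $k$ be the number of coordinates that belong to exactly one of $[a_i,b_i]$ and $[a_i',b_i']$. The function
$$\mathbf 1_{B'}-\mathbf 1_B-\sum_l(\mathbf 1_{B^{(l)}}-\mathbf 1_B)$$
vanishes if $k\le1$. If $k\ge2$, it equals $k-1$ on $B$ and is at most $1$ outside $B$. So it is at most $\binom k2$, and its integral is at most $M\sum_{i<j}D_iD_j$. Summing the bounds for the $2d$ moves now gives (5).

The first claim follows from Lemma 9, as in part 2 of Theorem 1. If no move increases $J_\theta$, then (6) holds with $\lambda=\theta p$ for all small $\varepsilon$, which gives $J_\theta(B^*)\le J_\theta(B)$.

For the converse, $T\mapsto\log Q(e^T)$ is nondecreasing, and it is concave by Lemma 8. It exceeds $T$ minus a constant as $T\to-\infty$, so its supergradients lie in $[0,1]$. Take for $\theta$ a supergradient at $T=\log\mathrm{Vol}(B)$. ∎

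*Proof of Proposition 4.* Fix a coordinate $i$. Let $g$ be the density on $[0,1]$ of $(x_i-a_i)/w_i$ under the unnormalized restriction of $\mu$ to $B_n$. It is log-concave. The two candidates correspond to disjoint intervals $[0,y_-]$ and $[1-y_+,1]$, and the average of $g$ on each is at least $\lambda_n$. So each contains a point where $g\ge\lambda_n$, and hence $g\ge\lambda_n$ on $[y_-,1-y_+]$. It follows that $\lambda_n\le\mu(B_n)\le1$ and
$$\int_0^yg\ge\lambda_ny-\lambda_n\max(y_-,y_+)\qquad(0\le y\le1).$$
The same bound holds from the other end. Under both rules no candidate is thicker than the chosen one, so $\lambda_n\max(y_-,y_+)\le\lambda_ny_n=\mu(S_n)\le\alpha$. This proves (2).

With estimated probabilities, each candidate has probability at least $\mu(S_n)-\alpha^2$. The same argument applies with $(\lambda_n-\alpha)_+$ in place of $\lambda_n$. It gives $\mu(S)\ge\lambda_ny-2\alpha$ and $\mu(S_n)\le\alpha(1+\alpha)$. ∎

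## Appendix B. Continuation of the cone example

*Proof of Theorem 5.* Use the notation of Section V. Suppose that, along a sequence $d\to\infty$, there are $\alpha$-patient peelings with $\alpha\le d^{-3}$ and indices $N$ such that $\mathrm{Vol}(B_N)\le v$ and $\mu(B_N)\ge\varepsilon$. For $B_n=\prod_i[a_i,b_i]$, define
$$\psi_n(r):=\mathbf P(\mathbf X\in B_n\mid R=r)=\prod_i\big(\min(b_i/r,2)-\max(a_i/r,1)\big)_+ .$$
This is nonincreasing in $n$ and at most $\mathrm{Vol}(B_n)/r^d$. It is log-concave in $1/r$, so its superlevel sets are intervals.

By (4), $\mathbf P(Z<\log(\varepsilon/4))<\varepsilon/2$ for large $d$. So there is $z_0\in[\log(\varepsilon/4),0]$ such that $r_0=r(z_0)$ satisfies $\psi_N(r_0)\ge\varepsilon/2$. Since $\psi_N(r_0)\le v/r_0^d$, (4) gives $z_0\le t+o(1)$.

**All rates are small.** Fix $n<N$. Let $a=a_j$ be the smallest lower endpoint of $B_n$. Each factor of $\psi_n(r)$ is at most $e^{-(a-r)_+}$. Evaluating at $r_0$ yields
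$$a\le r_0+d^{-1}\log(2/\varepsilon)\le r(t+o(1)).$$

The lower end slab in coordinate $j$ with thickness $y=\sqrt\alpha$ has probability at most
$$yw_j\int_0^{a+yw_j}\frac{h(r)}r\,e^{-(d-1)(a-r)_+}\,dr\le y\left(\frac{(2-a)h(a)}{a(d-1)}+4yh(1)\right).$$
Here we used $w_j\le2-a$ and the fact that $h(r)/r$ increases on $[0,1]$, with value $0$ at $r=0$. The function $(2-r)h(r)/r$ also increases there, because its logarithmic derivative is at least $d/\kappa-2$. Moreover, $\kappa h(1)\sqrt\alpha=O(d^{-1/2})$. Thus (2) and (4) give
$$\kappa\max_{n<N}\lambda_n\le e^t+o(1). \tag{8}$$

**Small rates cannot remove the base of the cone.** Fix $0<\tau<\varepsilon/2$ and put $r_1=r(-\tau)$, so that $r_1>r_0$ for large $d$. We have $\psi_0(r_1)=1$ and $\psi_N(r_1)\le v/r_1^d\to0$. Let $n<N$ be the last index with $\psi_n(r_1)\ge\tau$.

Since $\psi_{n+1}(r_0)>\tau>\psi_{n+1}(r_1)$, we have $\psi_{n+1}<\tau$ on $[r_1,1]$. The box $B'=[r_1,2]^d$ contains $\mathbf X$ whenever $R\ge r_1$. Therefore
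$$\mu(B'\setminus B_n)\ge(1-\tau)\mathbf P(R\ge r_1)-\alpha=(1-\tau)(1-e^{-\tau})-o(1). \tag{9}$$

On the other hand, $\psi_n(r_1)=\prod_i(1-\sigma_i)$, where $r_1\sigma_i=(a_i-r_1)_++(2r_1-b_i)_+$. Hence $w_i\ge r_1(1-\sigma_i)$, and
$$\sum_i\frac{\sigma_i}{1-\sigma_i}\le\prod_i\frac1{1-\sigma_i}\le\frac1\tau.$$
Consequently,
$$\sum_i\frac{(a_i-r_1)_++(2-b_i)_+}{w_i}\le\sum_i\frac{2(1-r_1)/r_1+\sigma_i}{1-\sigma_i}=2\kappa\tau(1+o(1)).$$
Lemma 10 and (8) now give $\mu(B'\setminus B_n)\le2\tau e^t+o(1)$. Comparing with (9),
$$(1-\tau)(1-e^{-\tau})\le2\tau e^t.$$
Dividing by $\tau$ and letting $\tau\to0$ gives $e^t\ge1/2$, contrary to the choice of $t$. ∎

## Appendix C. Principal component boxes

*Proof of Theorem 6.* For the upper bounds, center and whiten $\mu$ along its principal axes $e_1,\dots,e_d$. This preserves ratios of volumes. Principal component boxes become coordinate boxes, and other boxes become parallelepipeds.

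**Upper bound for $\beta=1$.** The whitened body $K$ lies in the ball of radius $d+1$ about the origin [16]. Suppose $K\subset x_0+A[-1,1]^d$. Let $s_j$ be the singular values of $A$, and put $L=|\det A|^{1/d}$.

Each coordinate of $A^{-1}(\mathbf X-x_0)$ lies in $[-1,1]$, so its variance is at most $1$. Hence $\sum_js_j^{-2}\le d$, which implies $L\ge1$ and
$$\sum_j(\log s_j)_+\le d\log L+\tfrac12\sum_js_j^{-2}\le d\big(\log L+\tfrac12\big)\le\tfrac12dL^2.$$
So the number $k$ of singular values above $d^{1/4}$ is at most $2dL^2/\log d$.

Let $\Pi$ project onto the span of the corresponding left singular vectors. For $x,x'\in K$, we have $|(I-\Pi)(x-x')|\le2d^{3/4}$. The half-width of $K$ along $e_i$ is thus at most $d^{3/4}+(d+1)|\Pi e_i|$. Since $\sum_i|\Pi e_i|^2=k$, the geometric mean of the half-widths is at most $d^{3/4}+(d+1)\sqrt{k/d}$. Dividing by $L$,
$$\rho_1\le d^{3/4}+(d+1)\sqrt{2/\log d}.$$

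**Upper bound for $\beta<1$.** Each whitened coordinate satisfies $\mathbf P(|X_i|>u)\le e^{1-u}$ [17]. So the centered cube of half-side $\log(ed/(1-\beta))$ has probability at least $\beta$. By the slicing theorem [18], the whitened density is at most $C^d$. Every set of probability $\beta$ therefore has volume at least $\beta C^{-d}$, and the bound follows.

**Two frames.** For the lower bounds, split $\{1,\dots,d\}$ into $k\le d/2$ nonempty groups $G_j$ of size at most $2d/k$. Put $u_j=|G_j|^{-1/2}\sum_{i\in G_j}e_i$, and complete $u_1,\dots,u_k$ to an orthonormal basis. Write $(z,y)\in\mathbb R^k\times\mathbb R^{d-k}$ for the coordinates in that basis.

We construct distributions with identity covariance. Stretching the axes $e_i$ by distinct factors close to $1$ then makes them the principal components, and changes the volumes below by factors as close to $1$ as we wish. Since $\rho_1\ge1$, we may assume that $d$ is large.

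**Lower bound for $\beta=1$.** Take $k=\lfloor d/\log d\rfloor$ and
$$K=\{(z,y):\ \|z\|_1/b+\|y\|_\infty/a\le1\},$$
with $a,b$ chosen so that the covariance is the identity. The density of $z_1/b$ is proportional to $(1-|x|)^{d-1}$, so $b^2=(d+1)(d+2)/2$. Given $z$, the vector $y$ is uniform on a cube of half-side $a(1-\|z\|_1/b)$. The mean of $\|z\|_1/b$ is $k/(d+1)\le1/2$, so $1=\mathrm{Var}(y_1)\ge a^2/12$.

In the frame $(z,y)$, the half-sides of the bounding box have geometric mean $a^{1-k/d}b^{k/d}=O(1)$. However, $K$ contains $\pm bu_j$ for every $j$. So its half-width along each $e_i$ is at least $b\sqrt{k/(2d)}\ge\frac12\sqrt{dk}$, which has order $d/\sqrt{\log d}$.

**Lower bound for $\beta<1$.** Take $k=\lfloor d/\log\log d\rfloor$. Let the coordinates of $(z,y)$ be independent and centered with unit variance, the $z_j$ Laplace and the $y_l$ uniform. In this frame, some box of probability at least $\beta$ has $k$ sides of length $O(\log d)$ and the others of length $\sqrt{12}$. Their geometric mean is $O(1)$.

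Now take a box of probability at least $\beta$ in the frame $(e_i)$. Write its shortest side within $G_j$ as $\ell_j\sqrt{k/d}$. Conditionally on $y$, that side confines $z_j$ to an interval of length at most $\sqrt2\,\ell_j$. Therefore
$$\beta\le\prod_j(1-e^{-\ell_j}).$$
It follows that every $\ell_j\ge\beta$, and that $\sum_je^{-\ell_j}\le\log(1/\beta)$. So all but $\sqrt k\log(1/\beta)$ groups have $\ell_j\ge\frac12\log k$. The exceptional groups contain a fraction $O(k^{-1/2})$ of the coordinates. Hence the geometric mean of the sides is at least $(\frac12-o(1))\sqrt{k/d}\,\log k$, which has order $\log d/\sqrt{\log\log d}$. ∎
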